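# Vector State Estimation Over Random Multi-Antenna Channels: The Scaling Law of Optimal Analog Forwarding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kalman filtering of a stable, well conditioned $n$-dimensional linear system whose $M$ sensors amplify and forward scalar measurements over a multi-access channel to a fusion center with $L$ antennas. The observation vectors and channels are i.i.d. real Gaussian and known, with $n\le L\le 2n$ and $64n\le M\le e^{n/20}$. With probability tending to one as $n\to\infty$, we determine the least achievable excess prediction error up to constant factors, at every signal-to-noise ratio (SNR). The $1/M$ decay known for scalar systems begins only when $M$ is of order $n^2$. For $M\le n^2$, $L=n$ and SNR at least $n$, the optimal error decays instead as $1/\sqrt{M\log(2+n^2/M)}$. An explicit allocation is optimal to within a logarithmic factor. For $L=n$ and fixed power and noise levels, no causal scheme improves on the order achieved by analog forwarding, even with feedback.

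**Index Terms:** Analog forwarding, Kalman filtering, MIMO, random matrices, scaling laws

## I. Introduction

A wireless sensor network can make up for the limited energy of its nodes by using many of them. When sensors observe a common quantity and transmit together, their signals can add coherently while their noises do not. It is therefore important to know how quickly the estimation error falls as sensors are added at a fixed total power.

For scalar sources this is well understood. Analog forwarding gives an error of order $1/M$ for an i.i.d. Gaussian source [2], and is exactly optimal in a symmetric network [3]. The optimal amplification factors were found in [4]. Leong, Dey and Evans [1] extended the $1/M$ law and the power allocation to scalar dynamical systems. They also formulated vector state and multi-antenna (MIMO) versions [1, Sec. VI]. They left the analysis of these open, since the Riccati equation has no closed form solution and the allocation problem is non-convex.

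Later work on multi-antenna fusion centers includes scalar parameters [5], large receive arrays [6], [7], and sensor scheduling [8]. Our effective observation matrix is a product of two random matrices with a tunable diagonal matrix between them, a form which also arises in relay networks. Dana and Hassibi [9] obtained a coherent gain from $M$ relays for up to order $\sqrt M$ source–destination pairs, and [10] studies how many relays matched filtering protocols need. In [11] the smallest singular value of such a product is maximized numerically. In a related problem, order $n^2$ signs are needed, and suffice, to shrink the spectrum of a signed sum of $n\times n$ Gaussian matrices [12].

These works point to $n^2$ as the scale at which coherent gain appears. They do not determine what the best amplification factors achieve below that scale, and we are not aware of an earlier result that does.

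*Summary of Contributions:* We work in the Gaussian model of Section II, with $n\le L\le 2n$ and $64n\le M\le e^{n/20}$. All results hold with probability tending to one as $n\to\infty$.

- At SNR $S$, the least excess error per state component under analog forwarding is, up to constant factors,
$$
\left[1+\sqrt S+\frac Sn\left(L-n+\sqrt{M\log(2+n^2/M)}+\frac Mn\right)\right]^{-1}
$$
(Theorems 3 and 5). For $M\le n^2$, optimizing the sensors is thus worth order $\sqrt{M\log(2+n^2/M)}$ spare antennas.
- The lower bound covers all amplification factors, including time-varying ones. It holds for every fixed channel matrix whose columns have norm at most $2\sqrt n$.
- The matching allocation is found by an exhaustive search. An explicit allocation, requiring one singular value decomposition, loses at most a factor of order $\log(2+n^2/M)$ (Theorem 5).
- For $L=n$ and fixed power and noise levels, every causal scheme has excess error at least of order $\min(1,n^2/M)$, even with feedback (Theorem 4). Analog forwarding attains this order.

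Section II gives the model. Section III derives the lower bounds, and Section IV constructs the allocations. The longer proofs are in the Appendix.

## II. Models and preliminaries

### A. Multi-access scheme

Sensors are indexed by $i$ and time by $k$. The state $x_k\in\mathbb R^n$ and the scalar measurements satisfy
$$
x_{k+1}=Ax_k+w_k,\qquad y_{i,k}=c_i^Tx_k+v_{i,k},\quad i=1,\dots,M.
$$
With real amplification factors $\alpha_{i,k}$, the fusion center receives
$$
z_k=\sum_{i=1}^M\alpha_{i,k}h_iy_{i,k}+\mathbf n_k\in\mathbb R^L .
$$
The noises $w_k\sim N(0,Q)$, $v_{i,k}\sim N(0,\sigma_v^2)$ and $\mathbf n_k\sim N(0,\sigma_n^2I)$ are white and independent, with $\sigma_v,\sigma_n>0$. This corresponds to the multi-access model of [1, Sec. VI-A] with rank one channel and observation matrices.

The state is stationary with covariance $\Sigma$. We assume that the system is well conditioned, meaning that for a fixed $\kappa\ge1$,
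$$
\kappa^{-1}I\preceq Q\preceq\Sigma\preceq\kappa I,\qquad A^TA\succeq\kappa^{-1}I .
$$
Since $A\Sigma A^T\preceq\Sigma$, we also have $\|A\|\le\kappa$. Throughout,
$$
n\le L\le 2n,\qquad 64n\le M\le e^{n/20}.
$$

The $c_i\sim N(0,I_n/n)$ are independent and form the rows of the $M\times n$ matrix $C$. The $h_i$ form the columns of the $L\times M$ matrix $H$. We call the channel *Gaussian* if the $h_i\sim N(0,I_L)$ are independent of each other and of $C$. Both matrices are drawn once and are known. The amplification factors may depend on them, and powers and errors are computed conditionally on them.

We write $K$ for a constant that depends at most on $\kappa$ and may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly in $L$ and $M$. The events concerned never depend on the system matrices, the power, the noise levels or $k$. Chi-square tail bounds give, w.h.p. and for all $i$,
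$$
\tfrac12\le|c_i|^2\le2,\qquad\text{and for a Gaussian channel}\quad |h_i|^2\le4n. \tag{1}
$$

### B. Transmit powers

Sensor $i$ uses power $\alpha_{i,k}^2(c_i^T\Sigma c_i+\sigma_v^2)$, which by (1) is of order $\alpha_{i,k}^2(1+\sigma_v^2)$. The sum power at each time is limited to $\gamma$. Define
$$
p=\frac{\gamma}{1+\sigma_v^2},\qquad S=\frac1{\sigma_v^2+\sigma_n^2/p}.
$$
The SNR $S$ accounts for both sensor noise and channel noise. The power constraint implies $|\alpha_k|^2\lesssim p$.

### C. Error covariance

Let $D_\alpha=\mathrm{diag}(\alpha)$. The prediction error covariance of the Kalman filter satisfies $P_0=\Sigma$ and
$$
P_{k+1}=A\big(P_k^{-1}+J(\alpha_k)\big)^{-1}A^T+Q,
$$
where
$$
J(\alpha)=(HD_\alpha C)^T\big(\sigma_v^2HD_\alpha^2H^T+\sigma_n^2I\big)^{-1}HD_\alpha C .
$$
As in [1], we measure the excess over the process noise covariance. Since $Q\preceq P_k\preceq\Sigma$,
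$$
\mathcal E_k:=\frac1n\mathrm{Tr}(P_{k+1}-Q)\asymp\frac1n\mathrm{Tr}\big(I+J(\alpha_k)\big)^{-1}. \tag{2}
$$
The results will be stated in terms of
$$
\ell=\log\Big(2+\frac{n^2}M\Big),\qquad \Delta^*=L-n+\sqrt{M\ell}+\frac Mn,\qquad \Phi(\Delta)=\frac1{1+\sqrt S+S\Delta/n}.
$$

### D. Facts about Gaussian matrices

We write $\|X\|$ and $\|X\|_F$ for the operator and Frobenius norms. The singular values $s_1(X)\le s_2(X)\le\cdots$ are the square roots of the eigenvalues of $X^TX$, in *increasing* order. Deleting rows cannot increase them. If $X'$ is obtained from $X$ by deleting $d$ columns, then
$$
s_j(X)\le s_j(X')\le s_{j+d}(X). \tag{3}
$$
A *frame* is a matrix with orthonormal columns. Besides Gaussian concentration, Gaussian isoperimetry, symmetrization and Slepian's inequality [13], we use the following results.

**G1** (Szarek [14]). Let $G$ be $n\times n$ with i.i.d. $N(0,1/n)$ entries, and let $j\le n/2$. Then $j/(Kn)\le s_j(G)\le Kj/n$ with probability at least $1-Ke^{-j^2/K}$. Hence, for $d\le n/2$, we have $s_j(G)\gtrsim j/n$ for all $j\ge d$ with probability at least $1-Ke^{-d/K}$.

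**G2.** Let $G$ be $(n'+\nu)\times n'$ with i.i.d. $N(0,1/n)$ entries, where $n/2\le n'\le n$ and $1\le\nu\le n$. Then $s_j(G)\gtrsim(\nu+j)/n$ for all $j$, with probability at least $1-Ke^{-\nu/K}$. This combines the bound $s_1(G)\gtrsim\nu/n$ of [15] with G1 applied to a square submatrix.

**G3** (Chevet's inequality and concentration [13]). For a matrix $Z$ with i.i.d. $N(0,1)$ entries and $r\ge1$,
$$
(\mathbb E\|B_1ZB_2\|^r)^{1/r}\le\|B_1\|\|B_2\|_F+\|B_1\|_F\|B_2\|+K\sqrt r\,\|B_1\|\|B_2\|.
$$
For $r=1$ the last term can be dropped.

**G4** [13]. If such a $Z$ is $L'\times M'$ with $L'\ge n$ and $M'\ge32L'$, then $\frac14M'I\preceq ZZ^T\preceq4M'I$ w.h.p.

**G5** [16]. Let $U$ be a uniformly distributed $n\times m$ frame with $m\le n/2$, and let $f$ be 1-Lipschitz in the Frobenius norm. Then $\mathbb P(f(U)>\mathbb Ef(U)+u)\le e^{-nu^2/K}$.

## III. Asymptotic behaviour

### A. Lower bound for analog forwarding

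By G1, a square Gaussian matrix has $d$ singular values of order at most $d/n$, except with probability about $e^{-d^2/K}$. Each of them corresponds to a poorly observed direction of the state. We show that $M$ amplification factors cannot remove these directions once $d^2$ is a large multiple of $M\ell$. Combining such tail bounds with nets is a standard method, see [14].

When sensor noise dominates, the filter depends on $\alpha$ through the row space of $HD_\alpha$. This dependence is not Lipschitz, so the size of a net is not obvious. Let $\Pi_\alpha$ be the orthogonal projection onto that row space, and put
$$
\mathcal B_1=\{HD_\alpha:|\alpha|\le1\},\qquad \mathcal B_2=\{\Pi_\alpha:\alpha_i\ne0\text{ for all }i\}.
$$
In this subsection $H$ is any fixed matrix with $|h_i|^2\le4n$ for all $i$. Members of both families then have rank at most $L$ and Frobenius norm at most $2\sqrt n$.

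**Lemma 1.** For $0<\epsilon\le1$, each of $\mathcal B_1,\mathcal B_2$ contains an $\epsilon\sqrt n$-net, in the Frobenius norm, with at most $(6/\epsilon)^{4M}$ elements.

*Proof:* See Appendix A.

**Lemma 2.** There is a constant $K_1$ such that w.h.p. the following hold for all $B\in\mathcal B_1\cup\mathcal B_2$.

(a) For each integer $d$ with $\max(L-n,K_1\sqrt{M\ell})\le d\le n/8$, some $n\times d$ frame $V$ satisfies $\|BCV\|_F^2\lesssim d^3/n^2$.

(b) Some $n\times\lceil n/2\rceil$ frame $V$ satisfies $\|BCV\|_F^2\lesssim n+M/n$.

*Proof:* See Appendix B.

**Theorem 3.** Let $H$ be fixed with $|h_i|^2\le4n$ for all $i$, or let the channel be Gaussian. Then w.h.p., every choice of amplification factors with sum power at most $\gamma$ at time $k$ satisfies
$$
\mathcal E_k\gtrsim\Phi(\Delta^*).
$$

*Proof:* By (1), the Gaussian case follows by conditioning on $H$. By (2) and continuity, we may assume that $\alpha=\alpha_k$ has no zero entries. We have both
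$$
J\preceq\sigma_n^{-2}(HD_\alpha C)^T(HD_\alpha C)\quad\text{and}\quad J\preceq\sigma_v^{-2}(\Pi_\alpha C)^T(\Pi_\alpha C).
$$
Since $\min(p/\sigma_n^2,1/\sigma_v^2)\le2S$, it follows that $J\preceq KS(BC)^T(BC)$ for some $B\in\mathcal B_1\cup\mathcal B_2$. For any $n\times d$ frame $V$, Jensen's inequality gives
$$
\mathrm{Tr}(I+J)^{-1}\ge\frac d{1+\mathrm{Tr}(V^TJV)/d}\gtrsim\frac d{1+S\|BCV\|_F^2/d}.
$$

Let $d=\lceil\max(L-n,K_1\sqrt{M\ell},n/\sqrt S)\rceil$. If $d\le n/8$, Lemma 2(a) yields
$$
\mathcal E_k\gtrsim\frac{d/n}{1+Sd^2/n^2}\ge\frac n{2Sd}\gtrsim\Phi(\Delta^*).
$$
If $d>n/8$, then $n\lesssim\Delta^*+n/\sqrt S$, so $S\lesssim S\Delta^*/n+\sqrt S$. Lemma 2(b) now yields $\mathcal E_k\gtrsim(1+S+SM/n^2)^{-1}\gtrsim\Phi(\Delta^*)$. ∎

### B. General causal schemes

Suppose now that sensor $i$ transmits a real number $u_{i,k}$ in place of $\alpha_{i,k}y_{i,k}$. It may be any function of $y_{i,k}$, of all states and noises before time $k$, and of shared randomness. This allows memory, nonlinear coding and perfect feedback.

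**Theorem 4.** Let $L=n$ and let the channel be Gaussian. Then w.h.p., for $k\ge1$, every such scheme with $\sum_i\mathbb Eu_{i,k}^2\le\gamma$ and every predictor $\hat x_{k+1}$ based on $z_0,\dots,z_k$ satisfy
$$
\frac1n\Big(\mathbb E|x_{k+1}-\hat x_{k+1}|^2-\mathrm{Tr}\,Q\Big)\gtrsim\Big[1+\frac\gamma{\sigma_n^2}\Big(1+\frac M{n^2}\Big)\Big]^{-1}.
$$

*Proof:* See Appendix C.

### C. Remarks

1) The function $1/\Phi(\Delta^*)$ is positive, increasing and concave in $\gamma$, so $\Phi(\Delta^*)$ is convex and decreasing. By Jensen's inequality, Theorem 3 also bounds the time averaged error when only the time averaged power is limited to $\gamma$. On a static channel, the long term formulation of [1, Sec. IV-D] therefore cannot improve the order.

2) The converse in [1, Sec. III-E] gives the fusion center all the measurements. In our model that would give $J=C^TC/\sigma_v^2$, and an error of order $n/M$ for fixed $\sigma_v$. For fixed power and noise levels and $M\ge n^2$, the bound of Theorem 4 is larger by a factor of order $n$.

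## IV. Optimal power allocation

**Theorem 5.** Let the channel be Gaussian. Then w.h.p. there are time-invariant amplification factors, using power at most $\gamma/M$ at each sensor, such that
$$
\mathcal E_k\lesssim\Phi(\Delta^*)\quad\text{for all }k.
$$
An explicit allocation, requiring at most one singular value decomposition, satisfies the same bound with $\sqrt{M\ell}$ in $\Delta^*$ replaced by $\sqrt{M/\ell}$.

Together with Theorem 3, this shows that the optimal error is of order $\Phi(\Delta^*)$. The construction has two parts. In both, we use only the first $n$ antennas, so that $h_i\in\mathbb R^n$.

### A. A sign rule

Take a group of $M'\ge n$ sensors. For fixed $n\times m$ frames $U,V$, define
$$
\Xi(U,V)=\frac1{\sqrt{M'}}\sum_i\mathrm{sign}(h_i^TUV^Tc_i)\,h_ic_i^T .
$$
This is a matrix form of the $\pm1/\sqrt M$ rule in [1], and of matched filtering at relays [9], [10]. On average it adds a multiple of $UV^T$ to the effective observation matrix, so it can be aimed at the weakest directions.

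**Lemma 6.** There is a constant $K_2\ge2$ with the following properties.

(a) If $M'\ge16K_2^2n^2$, then $s_1(\Xi(I,I))\ge\sqrt{M'}/(4n)$ with probability at least $1-e^{-n}$.

(b) Let $1\le m\le d\le n$ and $0<b\le1$. Let $X_0$ be a fixed $n\times n$ matrix with $s_j(X_0)\ge b(d+j)/n$ for all $j>m$. Let $U,V$ hold the left and right singular vectors for its $m$ smallest singular values. Put
$$
\lambda=\log(1+n/d),\qquad \theta=\frac b{K_2}\sqrt{\frac d{n\lambda}}\le1 .
$$
If $M'\ge16K_2^2md\lambda$, then with probability at least $1-e^{-d/2}$,
$$
s_j\big(X_0+\theta\,\Xi(U,V)\big)\ge\frac{b(d+j)}{2n}\quad\text{for all }j.
$$

*Proof:* See Appendix D.

### B. Search over candidate allocations

With $m=d$, Lemma 6(b) reaches only $d$ of order $\sqrt{M/\ell}$. To reach $\sqrt{M\ell}$, we first search for an allocation that leaves few weak directions to repair.

**Lemma 7.** There are absolute constants $b,\zeta_0\in(0,1]$ with the following property. Fix $0<\zeta\le\zeta_0$, let $M\le n^2$, and put
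$$
d=\lfloor\zeta\sqrt{M\ell}\rfloor,\qquad\delta=(d/n)^{1/8}.
$$
For a group of $M'=\lfloor M/2\rfloor$ sensors, w.h.p. there is $a\in[1,2]^{M'}$ such that $X_0=M'^{-1/2}\sum_ia_ih_ic_i^T$ satisfies
$$
s_j(X_0)\ge b(d+j)/n\quad\text{for all }j>800\,\delta d .
$$

*Proof:* See Appendix E.

For $u\ge1$ we have $\sqrt{2+u}\,\log(2+u)\le2+u\le4u$. Taking $u=n^2/M$ gives
$$
\delta\le(2\zeta)^{1/8}e^{-\ell/32}. \tag{4}
$$
Thus a small $\zeta$ makes $\delta$ uniformly small and ensures $\ell\le32\log(1/\delta)$.

### C. Proof of Theorem 5

We look for $\beta\in\mathbb R^M$ with $|\beta_i|\lesssim M^{-1/2}$, and take $\alpha=\sqrt{p/K}\,\beta$ with $K$ large enough to meet the power limits. By G4, $\|HD_\beta^2H^T\|\lesssim1$. Writing $X=HD_\beta C$, we get
$$
J(\alpha)\succeq\frac SK\,X^TX. \tag{5}
$$
Lower bounds on $s_j(X)$ obtained with $n$ antennas remain valid with $L$.

If $M\ge16K_2^2n^2$, apply Lemma 6(a) to all the sensors. By (2) and (5), $\mathcal E_k\lesssim(1+SM/n^2)^{-1}$. This is $\lesssim\Phi(\Delta^*)$, because $\Delta^*\lesssim M/n$ and $\sqrt S\le1+S$.

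Otherwise we may assume $M\le n^2$, since switching off the remaining sensors changes $M$ and $\ell$ by bounded factors. Then $M\ell\lesssim n^2$, so $M/n\lesssim\sqrt{M/\ell}$ and the term $M/n$ can be ignored.

Say that $\beta$ has *margin* $d$ if $s_j(X)\gtrsim(d+j)/n$ for all $j$. In that case (2) and (5) give
$$
\mathcal E_k\lesssim\min\Big(1,\int_{d/n}^\infty\frac{du}{1+Su^2}\Big)\lesssim\min\Big(1,\frac1{\sqrt S},\frac n{Sd}\Big)\lesssim\Phi(d).
$$
It therefore suffices to attain each of the following margins and use the largest. The explicit allocation uses only the first two.

1) *Margin $L-n$.* This is needed only when $L-n\ge\sqrt{M/\ell}$, which tends to infinity. Take $\beta_i=M^{-1/2}$. Then $X=(HH^T/M)^{1/2}G$, where $G$ is $L\times n$ with i.i.d. $N(0,1/n)$ entries. Apply G2 and G4.

2) *Margin of order $\sqrt{M/\ell}$.* Form two disjoint groups of $M'=\lfloor M/2\rfloor$ sensors. Give the first group the factors $M'^{-1/2}$, and let $X_0$ be its contribution to $X$. Put $m=d=\lfloor\zeta\sqrt{M/\ell}\rfloor$ for a small constant $\zeta$. By G1 and G4, w.h.p. $s_j(X_0)\gtrsim(d+j)/n$ for all $j>m$. Also $md\lambda\lesssim\zeta^2\log(2/\zeta)M$. Hence Lemma 6(b) applies to the second group, conditionally on the first.

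3) *Margin of order $\sqrt{M\ell}$.* Use the same groups. Take $X_0$, $d$ and $\delta$ from Lemma 7, and put $m=\lceil800\delta d\rceil\le d$. By (4),
$$
md\lambda\lesssim\zeta^2M\ell\,\delta\log(1/\delta)\lesssim\zeta^2M\,\delta\log^2(1/\delta)\lesssim\zeta^2M .
$$
For small $\zeta$, Lemma 6(b) again applies to the second group. ∎

### D. Remarks

1) For $L=n$, Theorems 3 and 5 give three regimes.

| Range | Order of the optimal $\mathcal E_k$ |
|---|---|
| $M\le n^2$ and $SM\ell\le n^2$ | $1/(1+\sqrt S)$ |
| $M\le n^2$ and $SM\ell\ge n^2$ | $n/(S\sqrt{M\ell})$ |
| $M\ge n^2$ | $1/(1+SM/n^2)$ |

If $S\ge n$, the second regime covers all of $64n\le M\le n^2$. If instead $L=2n$, the optimal error is of order $1/(1+S)$ throughout that range.

2) The explicit allocation is within a factor of order $\ell$ of the optimum. We do not know whether a polynomial time algorithm can remove this factor. The constants in all the bounds have not been optimized.

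## V. Conclusion

For a Gaussian model with between $n$ and $2n$ receive antennas, we have found the order of the optimal value of the non-convex allocation problem for vector states. The $1/M$ law of scalar systems appears only from order $n^2$ sensors onward. With $n$ antennas and high SNR, it is preceded by a square root law with a logarithmic correction. Sharp constants and the case $L<n$ are left for further work.

## Appendix

### A. Proof of Lemma 1

Since $\|HD_\alpha-HD_\beta\|_F\le2\sqrt n|\alpha-\beta|$, an $\epsilon/2$-net of the unit ball gives a net of $\mathcal B_1$ with at most $(1+4/\epsilon)^M$ elements.

For $\mathcal B_2$ we bound the rank of an entrywise power of a Gram matrix, a device used in [17]. Deleting dependent rows does not change $\Pi_\alpha$, so assume that $H\neq0$ has full row rank, which is at most $2n$. Then $\Pi_\alpha=U_\alpha U_\alpha^T$ for the frame
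$$
U_\alpha=D_\alpha H^T(HD_\alpha^2H^T)^{-1/2}. \tag{6}
$$
If $\vartheta_j$ are the principal angles between the ranges of $U_\alpha$ and $U_\beta$, then
$$
|\det(U_\alpha^TU_\beta)|=\prod_j\cos\vartheta_j\le e^{-\frac12\sum_j\sin^2\vartheta_j}=e^{-\|\Pi_\alpha-\Pi_\beta\|_F^2/4}.
$$

Take a set of projections at pairwise distance at least $\epsilon\sqrt n$. Put $\tau=64/\epsilon^4$ and $t=\lceil\tau M/n\rceil$, and form the matrix $\Gamma_{\alpha\beta}=\det(U_\alpha^TU_\beta)^t$ indexed by this set.

Up to scaling of rows and columns, $\Gamma_{\alpha\beta}$ equals $\det(HD_\alpha D_\beta H^T)^t$. This is a polynomial in $\alpha$ of degree at most $2tn\le4\tau M$. Counting monomials,
$$
\mathrm{rank}\,\Gamma\le\binom{2tn+M}M\le(5e\tau)^M=:R.
$$
The diagonal entries of $\Gamma$ equal 1, and the others have magnitude at most $e^{-16M/\epsilon^2}<1/R$. A principal submatrix of size $\lfloor R\rfloor+1$ would be strictly diagonally dominant, hence invertible, contradicting the rank bound.

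The set therefore has at most $R\le(6/\epsilon)^{4M}$ elements. A maximal such set is a net. ∎

### B. Proof of Lemma 2

Fix one of the two families.

*Step 1: Passing to a net.* Let $0<\epsilon\le1$ and $d\ge1$, and put $\epsilon_j=4^{-j}\epsilon$. For $B$ in the family, let $B_j$ be a nearest point of the $\epsilon_j\sqrt n$-net from Lemma 1. For $j\ge1$, the difference $B_j-B_{j-1}$ has Frobenius norm at most $8\epsilon_j\sqrt n$ and takes at most $(6/\epsilon_j)^{8M}$ values.

Remove its $\lfloor2^{-j}d\rfloor$ largest singular components, and call the rest $E_j$. Then $\|E_j\|\le8\epsilon_j\sqrt{2^jn/d}$. By Gaussian concentration, outside an event of probability $e^{-u^2/2}$,
$$
\|E_jC\|_F\le\|E_j\|_F+u\|E_j\|/\sqrt n .
$$
Take $u^2=20M\log(6/\epsilon_j)$, and apply a union bound over all values and all $j$. The removed components have total rank at most $d$. Summing over $j$, we find that with probability at least $1-e^{-M}$, every $B$ satisfies
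$$
BC=B_0C+F+E,\quad\mathrm{rank}\,F\le d,\quad\|E\|_F\lesssim\epsilon\Big(\sqrt n+\sqrt{M\log(6/\epsilon)/d}\Big). \tag{7}
$$

When $\epsilon=1$ we may take $B_0=0$, since $\|B_1\|_F\le2\sqrt n=8\epsilon_1\sqrt n$. Choosing $d=\lfloor n/2\rfloor$ and a frame $V$ in the kernel of $F$ proves (b).

*Step 2: One point of the net.* Let $L-n\le d\le n/8$ and fix $B_0$. By its singular value decomposition, $B_0C=O\Lambda G$. Here $O$ is a frame, $\Lambda$ is $L\times L$ diagonal with decreasing entries, and $G$ is $L\times n$ with i.i.d. $N(0,1/n)$ entries.

Let $G'$ consist of the last $n$ rows of $G$. Let $\Lambda'$ be the corresponding block of $\Lambda$, with its first $d$ entries set to zero. Then $\Lambda G$ agrees with $\Lambda'G'$, padded with zero rows, outside at most $2d$ rows. Moreover $\|\Lambda'\|_F^2\le4n$ and $\|\Lambda'\|^2\le4n/d$.

Let $V_0$ hold the right singular vectors for the $4d$ smallest singular values of $G'$, chosen as a function of $G'^TG'$. By rotation invariance, the corresponding left singular vectors form a uniformly distributed frame $U$, so $\mathbb E\|\Lambda'U\|_F^2\le16d$. By G5 and G1, with probability at least $1-Ke^{-d^2/K}$,
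$$
\|\Lambda'G'V_0\|_F\le\|\Lambda'U\|_F\,s_{4d}(G')\le5\sqrt d\,s_{4d}(G')\lesssim d^{3/2}/n. \tag{8}
$$

*Step 3: Union bound.* Let $d$ be as in (a), and take $\epsilon=(d/n)^{3/2}$. For large $K_1$ we have $d^2\ge M$, so $\log(6/\epsilon)\le4\ell$. There are thus at most $e^{16M\ell}\le e^{16d^2/K_1^2}$ choices of $B_0$. For large $K_1$, w.h.p. (7) and (8) hold for all of them and for all admissible $d$.

In (7) we now have $\|E\|_F\lesssim\epsilon\sqrt n=d^{3/2}/n$. So $BCV_0$, which has $4d$ columns, is the sum of a matrix of rank at most $3d$ and a matrix of Frobenius norm $\lesssim d^{3/2}/n$. Restricting to $d$ dimensions of the kernel of the former proves (a). ∎

### C. Proof of Theorem 4

We bound the received power by a maximal correlation argument, as is done for a scalar source in [3].

Give the fusion center the shared randomness and all states and noises before time $k$, and condition on them. Then $x_k$ is a known vector plus $w\sim N(0,Q)$. The input $u_{i,k}$ is a function of the standard normal variable
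$$
\xi_i=D_{ii}(c_i^Tw+v_{i,k}),
$$
where $D$ is diagonal with $D_{ii}^{-2}=c_i^TQc_i+\sigma_v^2$. By (1), $\|D\|^2\le2\kappa$. The correlation matrix $R$ of the $\xi_i$ satisfies $R\preceq\kappa DCC^TD+I$.

Expand each input in orthonormal Hermite polynomials of $\xi_i$, and collect the coefficients of degree $r$ in $a_r\in\mathbb R^M$. Writing $\circ$ for the entrywise product and $u_k=(u_{i,k})_i$,
$$
\mathrm{Tr}\,\mathrm{Cov}(Hu_k)=\sum_{r\ge1}a_r^T(H^TH\circ R^{\circ r})a_r\le\|H^TH\circ R\|\sum_i\mathrm{Var}(u_{i,k}).
$$
The inequality follows from the Schur product theorem, because $R^{\circ(r-1)}$ is a correlation matrix. The same theorem gives
$$
\|H^TH\circ R\|\le2\kappa^2\|H^TH\circ CC^T\|+4n.
$$

The matrix $n(H^TH\circ CC^T)$ is the Gram matrix of the vectors $\sqrt n\,h_i\otimes c_i\in\mathbb R^{n^2}$. These are independent and isotropic, with uniformly sub-exponential one-dimensional marginals. Their norms are all at most $Kn$ with probability at least $1-e^{-n}$. Under these hypotheses, [18, Theorem 1 and Remark 2] bounds the norm of the Gram matrix by $K(M+n^2)$ w.h.p. Hence $\|H^TH\circ R\|\lesssim n+M/n$.

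By the Gaussian maximum entropy bound and Jensen's inequality, the conditional mutual information between $w$ and $z_k$ is at most
$$
\mathcal I=\frac n2\log\Big(1+K\frac\gamma{\sigma_n^2}\Big(1+\frac M{n^2}\Big)\Big).
$$
By the Shannon lower bound, the mean squared error per component in estimating $w$ is at least $(\det Q)^{1/n}e^{-2\mathcal I/n}$. The theorem follows, since $Q$ and $A^TA$ are at least $\kappa^{-1}I$ and $w_k$ is independent of the data. ∎

### D. Proof of Lemma 6

By rotation invariance of the $h_i$ and $c_i$, we may assume that $U=V$ consists of the first $m$ coordinate vectors. In (b) we may also assume $X_0=\mathrm{diag}(s_j(X_0))$. In (a), $m=n$.

By symmetry under sign changes and permutations of coordinates, $\mathbb E\Xi=\mu UU^T$, where
$$
\mu=\frac{\sqrt{M'}}m\,\mathbb E|h_1^TUU^Tc_1|\ge\frac12\sqrt{\frac{M'}{mn}} .
$$

Let $B$ be a positive diagonal matrix, and put $r=\|B\|_F^2/\|B\|^2\in[1,n]$. Multiplying the terms of $\Xi$ by independent random signs gives a matrix distributed as $HC/\sqrt{M'}$, where $H,C$ are restricted to the group. Symmetrization, followed by G3 conditionally on $H$, gives
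$$
\big(\mathbb E\|B(\Xi-\mathbb E\Xi)B\|^r\big)^{1/r}\lesssim\frac{(\mathbb E\|H\|^r)^{1/r}}{\sqrt{M'n}}\|B\|\|B\|_F\lesssim\frac{\|B\|\|B\|_F}{\sqrt n}.
$$
The last step uses G3 and $r\le n\le M'$. By Markov's inequality, there is a constant $K_2\ge2$ such that with probability at least $1-e^{-r}$,
$$
\|B(\Xi-\mathbb E\Xi)B\|\le\frac{K_2}2\,\frac{\|B\|\|B\|_F}{\sqrt n}. \tag{9}
$$
Taking $B=I$ proves (a).

For (b), let $Y=\mathrm{diag}(b(d+j)/n)$ and $B=Y^{-1/2}$. Then $\|B\|^2\le n/(bd)$, $\|B\|_F^2\le n\lambda/b$ and $r\ge d/2$. So (9) gives $\theta\|B(\Xi-\mathbb E\Xi)B\|\le1/2$.

The assumption on $M'$ gives $\theta\mu\ge2bd/n$, so $X_0+\theta\,\mathbb E\Xi\succeq Y$. Therefore
$$
x^T(X_0+\theta\Xi)x\ge\tfrac12x^TYx\quad\text{for all }x.
$$
For unit vectors $x$ supported on coordinates $j,\dots,n$, this gives $|(X_0+\theta\Xi)x|\ge b(d+j)/(2n)$. The Courant–Fischer theorem completes the proof. ∎

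### E. Proof of Lemma 7

We first need a bound that holds for Gaussian matrices with arbitrary mean.

**Lemma 8.** Let $q\ge2d$ be a multiple of 8, and let $1\le m\le d$. Let $T$ be a fixed $q\times d$ matrix plus a matrix of i.i.d. $N(0,1)$ entries. Then for $\epsilon>0$,
$$
\mathbb P\big(s_m(T)\le\epsilon\sqrt q\big)\le(2e\epsilon d/m)^{mq/4}.
$$

*Proof:* On this event, some $d\times m$ frame $Y$ has $\|TY\|\le\epsilon\sqrt q$. By the Cauchy–Binet formula, some set $I$ of $m$ rows of $Y$ has $|\det Y_I|\ge\binom dm^{-1/2}$.

Let $T_I$ consist of the columns of $T$ indexed by $I$, and let $\Pi$ project onto the orthogonal complement of the other columns. Since $\Pi TY=\Pi T_IY_I$, the volume spanned by the columns of $\Pi T_I$ is at most $\binom dm^{1/2}(\epsilon\sqrt q)^m$.

For fixed $I$, this volume is a product of $m$ successive distances from a column to the span of the columns already exposed. Conditionally, each distance is the norm of a shifted standard Gaussian vector in dimension at least $q/2$. It is therefore stochastically at least $\chi_{q/2}$, and
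$$
\mathbb E\chi_{q/2}^{-q/4}=\prod_{j=1}^{q/8}(q/2-2j)^{-1}\le(q/4)^{-q/8}.
$$
Markov's inequality and a union bound over $I$ give the bound $\binom dm^{1+q/8}(2\epsilon)^{mq/4}$. Finally use $1+q/8\le q/4$ and $\binom dm\le(ed/m)^m$. ∎

We now prove Lemma 7, with $H$ and $C$ restricted to the group. Note that $M'\ge32n$ and $\delta d\to\infty$. By (4), we may take $\delta$ smaller than any prescribed absolute constant.

Draw $N=\lceil e^{100d^2}\rceil$ independent candidates $a$ uniformly from $[1,2]^{M'}$. Split $C=[C',C'']$, where $C''$ has $d$ columns. With $U_a$ as in (6), put
$$
G_a=U_a^TC',\qquad Z_a=\sqrt n\,U_a^TC''.
$$
Let $O_a$ be an $n\times d$ frame spanning the kernel of $G_a^T$, chosen as a function of $G_a$, and let $W_a=U_aO_a$.

We will show that the $W_a$ are nearly orthogonal. The $d\times d$ blocks $O_a^TZ_a$ then behave like independent trials, and one of them supplies the directions missing from $G_a$.

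*Step 1: The row spaces are separated.* We claim that w.h.p., for every pair of candidates $a\neq a'$, all principal angles between the ranges of $U_a$ and $U_{a'}$ have sine at least $\delta$.

Suppose that the event of G4 holds and that the claim fails for a pair. Then there are $u,u'\in\mathbb R^n$ with $|u|=1$, $|u'|\le16$ and
$$
|D_aH^Tu-D_{a'}H^Tu'|\le4\delta\sqrt{M'}.
$$
Move $u$ and $u'$ to $\delta$-nets of the sphere and the ball, which contain at most $(99/\delta^2)^n$ pairs. The norm above is then at most $12\delta\sqrt{M'}$. So at least half of the coordinates $h_i^T(a_iu-a_i'u')$ have magnitude at most $\eta=17\delta$.

For fixed $u,u'$, these coordinates are independent. Given $a_i,a_i'$, the $i$th is Gaussian with standard deviation at least $\big|a_i-a_i'|u'|\big|$. That quantity is below $\sqrt\eta$ with probability at most $2\sqrt\eta$. Hence each coordinate has magnitude at most $\eta$ with probability at most $3\sqrt\eta$.

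For small $\delta$, the probability that the event of G4 holds and the pair fails is thus at most
$$
(99/\delta^2)^n\,2^{M'}(153\delta)^{M'/4}\le\delta^{M'/8}\le e^{-d^2/(768\zeta^2)}.
$$
The last step uses (4) and $M'\ge M/3$. For small $\zeta$, a union bound over the $N^2$ pairs proves the claim. From now on, fix $H$ and the candidates so that the claim and the event of G4 hold.

*Step 2: The frames $W_a$ are nearly orthogonal.* We claim that w.h.p.
$$
\mathrm{Tr}(W_a^TW_{a'})\le2\delta d\quad\text{for all }a\ne a'. \tag{10}
$$
Put $m=\lceil\delta d\rceil$ and $q=8\lceil d/\delta\rceil$, so that $q\le16\delta^7n$ and $q+d\le n/2$. If (10) fails for a pair, then $W_a^TW_{a'}$ has at least $m$ singular values of size at least $\delta$.

Let $Y$ be an $n\times d$ frame, determined by $G_a$, whose range contains that of $U_{a'}^TW_a$. Let $Y_\perp$ complete it to an orthogonal matrix. Since $\|U_{a'}^TW_a\|\le1$, the matrix $Y^TO_{a'}$ also has at least $m$ singular values of size at least $\delta$. So there is an $m$-dimensional space of vectors $\omega$ satisfying
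$$
G_{a'}^T\omega=0,\qquad|Y^T\omega|\ge\delta|\omega|. \tag{11}
$$

Let $V$ hold the right singular vectors for the $q$ smallest singular values of $Y_\perp^TG_{a'}$. By G1 and (3), outside an event of probability $Ke^{-q^2/K}$,
$$
\|Y_\perp^TG_{a'}V\|\le s_q(G_{a'})\lesssim q/n.
$$
Define the $q\times d$ matrix $T=(\sqrt n/\delta)V^TG_{a'}^TY$. For $\omega$ as in (11),
$$
TY^T\omega=-(\sqrt n/\delta)V^TG_{a'}^TY_\perp Y_\perp^T\omega .
$$
It follows that
$$
s_m(T)\lesssim\frac q{\delta^2\sqrt n}\lesssim\delta^{3/2}\sqrt q. \tag{12}
$$

We now bound the probability of (12). Given $G_a$, the columns of $G_{a'}$ are independent Gaussian vectors. By Step 1, their covariance is
$$
\tfrac1n(I-U_{a'}^TU_aU_a^TU_{a'})\succeq\tfrac{\delta^2}nI .
$$
So we may write $G_{a'}=\bar G+\delta Z/\sqrt n$, where $Z$ has i.i.d. $N(0,1)$ entries and is independent of $(G_a,\bar G)$. Conditioning on $G_a$, $\bar G$ and $Y_\perp^TZ$ fixes $Y$ and $V$, and leaves $Y^TZ$ standard Gaussian. Lemma 8 therefore applies to $T$.

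Since $mq\ge8d^2$, the pair violates (10) with probability at most
$$
Ke^{-d^2/(K\delta^2)}+(K\sqrt\delta)^{2d^2}.
$$
For small $\delta$ this is $o(N^{-2})$, which proves (10).

*Step 3: Selecting a candidate.* Call $a$ *regular* if $G_a$ satisfies the conclusion of G2, namely $s_j(G_a)\gtrsim(d+j)/n$ for all $j$. By Markov's inequality, w.h.p. at least half of the candidates are regular. For these, the pseudoinverse satisfies
$$
\|G_a^+\|\lesssim n/d,\qquad\|G_a^+\|_F\lesssim n/\sqrt d,\qquad G_a^+O_a=0. \tag{13}
$$
Fix $C'$ so that this and (10) hold, and discard the other candidates. Each $Z_a$ still has i.i.d. $N(0,1)$ entries.

The variables $g_a=\mathrm{Tr}(O_a^TZ_a)/\sqrt d$ are standard normal, and by (10) their correlations are at most $2\delta$. By Slepian's inequality, their maximum is stochastically at least
$$
\sqrt{2\delta}\,\xi_0+\sqrt{1-2\delta}\max_{1\le i\le N/2}\xi_i,
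$$
where the $\xi_i$ are independent standard normals. The last maximum exceeds $\sqrt{200}\,d-1$ w.h.p. Since $\delta d\to\infty$, w.h.p. some candidate satisfies
$$
g_a\ge g^*:=\sqrt{200(1-3\delta)}\,d\ge14d. \tag{14}
$$

We must also control the remainder $Z_a^\circ=Z_a-g_aO_a/\sqrt d$. It is a standard Gaussian vector in a hyperplane of matrices, independent of $g_a$. By G3, (13) and Markov's inequality, it lies with probability at least $1/2$ in the set
$$
\mathcal T_a=\{Z:\|O_a^TZ\|\le12\sqrt d,\ \|G_a^+Z\|\le Kn/\sqrt d\}.
$$
Put $\rho^2=800\delta d^2$. By Gaussian isoperimetry, the Frobenius distance from $Z_a^\circ$ to $\mathcal T_a$ exceeds $\rho$ with probability at most $e^{-\rho^2/2}$. The probability that this happens for some candidate which also satisfies (14) is at most
$$
Ne^{-g^{*2}/2-\rho^2/2}\le2e^{-100\delta d^2}\to0 .
$$
So w.h.p. there is a regular candidate $a$ that satisfies (14) and has $Z_a^\circ$ within distance $\rho$ of $\mathcal T_a$.

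*Step 4: Singular values of the selected candidate.* A matrix of Frobenius norm at most $\rho$ has at most $\rho^2/d$ singular values above $\sqrt d$. Using (13), we can therefore write $Z_a^\circ=Z^\sharp+F$ with
$$
\mathrm{rank}\,F\le800\delta d,\qquad\|O_a^TZ^\sharp\|\le13\sqrt d,\qquad\|G_a^+Z^\sharp\|\lesssim n/\sqrt d .
$$
Consider the $n\times n$ matrix
$$
X^\sharp=\big[G_a,\ (g_aO_a/\sqrt d+Z^\sharp)/\sqrt n\big],
$$
and suppose that it maps $(x',x'')$ to $y$. Multiplying by $O_a^T$ and using (14) gives $|x''|\le\sqrt{n/d}\,|y|$. Multiplying by $G_a^+$ gives
$$
x'=G_a^+y-G_a^+Z^\sharp x''/\sqrt n,
$$
so $|x'|\lesssim(n/d)|y|$. Thus $s_1(X^\sharp)\gtrsim d/n$.

The matrix $U_a^TC$ differs from $X^\sharp$ by a matrix of rank at most $800\delta d$. Hence $s_j(U_a^TC)\gtrsim d/n$ for $j>800\delta d$. For $j>d$, (3) also gives $s_j(U_a^TC)\ge s_{j-d}(G_a)\gtrsim j/n$. Finally,
$$
X_0=(HD_a^2H^T/M')^{1/2}U_a^TC,
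$$
and by G4 the first factor is at least $I/2$. This proves Lemma 7. ∎
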